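# The Acceptance Capacity of Safe-visor Architectures in Linear Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of the inputs of an unverified controller a safe supervisor can accept. We answer this for detectable linear stochastic games with spectral radius one, nondegenerate Gaussian noise, and a bounded control input that is stronger than the adversary's, in a limit of large safe sets and long horizons. The optimal rate is given by an explicit formula over the unit-circle eigenvectors of the plant. A single supervisor attains it without any model of the controller, while essentially keeping the best possible safety exponent. When the controller and the adversary have zero mean, we also find the exact order of the rejection rate. Finally, we show that rejecting only risky inputs can be as bad as possible. On a triple integrator with a uniformly random controller, an adversary of any fixed strength $\omega\in(0,1)$ drives the acceptance rate of every such supervisor to zero on safe runs, although the rate $\sqrt{1-\omega}$ is achievable.

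## 1. Introduction

**Motivations.** A Safe-visor architecture places a supervisor between an unverified controller and a plant. Each proposed input is either passed on or replaced by the input of a safety advisor. Rejecting everything is the safest option, so an architecture has to be judged also by its *acceptance rate*. Zhong, Cao, Zamani and Caccamo [1], who extended the architecture to stochastic games, report about 70% for a quadrotor whose controller proposes uniformly random inputs. There is no benchmark for such a figure. What is the best possible rate, and does one approach it by rejecting only inputs that endanger the plant?

**Related Works.** Shields [3], least-restrictive filters [4] and the supervisors of [1, 2] intervene when a proposed input is too risky. Recent work on probabilistic shields studies which policies pass unchanged [5, 6]. Long-run interference has been minimized on finite models, by quantitative games [7] and, for a given agent, by value iteration [8]. These are the closest earlier results. In particular, [8] shows on a small Markov decision process that a late intervention can cost more than an early one. A different side effect of filtering, divergence of internal states, is studied in [9]. We know of no earlier formula for the optimal acceptance rate of a continuous-state game, and no earlier proof that least-restrictive supervision can lose all of it on a linear plant.

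Our acceptance rule is a drift-plus-penalty rule in the sense of Neely [11], an idea related to Blackwell's approachability [10]. Triangular low-gain coordinates come from stabilization with bounded inputs [12]. Averages of support functions over a torus describe reachable sets of oscillators [13].

**Contributions.** Under Assumption 2.1 and in the regime (2.4), we prove the following.

1. The optimal acceptance rate tends to $\eta+(1-\eta)\alpha^*$, where $\eta$ is the tolerated violation probability and $\alpha^*$ is an explicit *acceptance capacity* (Theorem 3.3). Jordan blocks and unmatched adversaries are allowed.
2. Against a zero-mean controller and adversary, the optimal rejection rate has order $L^{-1/(2n-1)}$. Here $L$ is the size of the safe set and $n$ the size of the largest Jordan block on the unit circle. For $n=1$ this needs a horizon much longer than $L^2$.
3. On a triple integrator, a supervisor that accepts a positive fraction of random inputs on safe runs must reject inputs whose risk is at most $\exp(-L^{1/6})$ (Theorem 3.5). The rule of [1], evaluated on the exact model, accepts a vanishing fraction on safe runs (Corollary 3.6).

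## 2. Problem Formulation

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\Delta r_k=r_{k+1}-r_k$. The positive constants $K$ and $c$ may change from line to line. Unless stated otherwise, they depend only on the game and on the number $\kappa$ in Definition 2.2.

### 2.2. Linear Stochastic Games

We consider the game
$$x_{k+1}=Ax_k+e_k,\qquad e_k=Bu_k+Dw_k+R\varsigma_k,\qquad y_k=Cx_k,\qquad x_0=0\in\mathbb R^s. \tag{2.1}$$
Player I's input $u_k$ lies in a compact set $U$, and Player II's input $w_k$ in a compact convex set $W$. The $\varsigma_k$ are independent standard Gaussian vectors.

At time $k$, the unverified controller proposes $\tilde u_k\in U$. The architecture accepts it ($I_k=1$ and $u_k=\tilde u_k$) or rejects it ($I_k=0$ and any $u_k\in U$). Player II then chooses $w_k$, and the noise is drawn last. All parties may randomize and use the whole past. We write $\mathcal F_k$ for the history before the proposal $\tilde u_k$.

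Let $\mathcal E$ consist of the real vectors in the span of the eigenvectors of $A^\top$ whose eigenvalues have modulus one. Put $\Gamma=(A^\top|_{\mathcal E})^{-1}$. The closure $G$ of the powers of $\Gamma$ is a compact group. For $f:\mathcal E\to\mathbb R$, let $\bar f(\xi)=\int_G f(g\xi)\,dg$ be the Haar average. By the Kronecker–Weyl theorem, the Wasserstein distance $\rho(T)$ between the Haar measure and the empirical measure of $\Gamma^0,\dots,\Gamma^{T-1}$ tends to zero. For Lipschitz $f$,
$$\Big|\frac1T\sum_{t<T}f(\Gamma^t\xi)-\bar f(\xi)\Big|\le \operatorname{Lip}(f)\,\|\xi\|\,\rho(T). \tag{2.2}$$
Define
$$h(\xi)=\max_{u\in U}(-\xi^\top Bu),\qquad \psi(\xi)=h(\xi)-\max_{w\in W}\xi^\top Dw .$$

**Assumption 2.1.**

1. $R$ is invertible, $(C,A)$ is detectable, and $A$ has spectral radius one.
2. $\bar\psi(\xi)>0$ for every nonzero $\xi\in\mathcal E$.

This assumption is in force throughout. Its second part says that Player I is on average stronger than Player II along every undamped mode. We denote by $n$ the size of the largest Jordan block of $A$ on the unit circle.

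### 2.3. Safety Specifications and Problem Formulation

As in [1], a specification is a horizon $H$ together with a deterministic finite automaton that reads measurable labels of $y_0,\dots,y_H$. Its accepting states are absorbing and signal a violation. Let $\mathsf S$ be the event that no violation occurs.

**Definition 2.2.** Fix $\kappa\ge1$. A specification has *size* $L\ge1$ if the automaton sits in one non-accepting state $\bar q$ as long as all outputs have norm at most $L$, and every output of norm above $\kappa L$ causes a violation.

Let $V_0(x,q)$ be the indicator that $q$ is accepting, and put
$$Q_j(x,q,u)=\max_{w\in W}\mathbb E\,V_{j-1}(x',q'),\qquad V_j(x,q)=\min_{u\in U}Q_j(x,q,u),$$
where $(x',q')$ is the next state. The Gaussian noise makes the expectation continuous in $(x,u,w)$, so the extrema are attained. The *optimal advisor* plays a minimizer. The least violation probability that Player I can guarantee is $\mathbf v=V_H(0,\bar q)$.

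An architecture is *$\eta$-safe* if $\mathbb P(\mathsf S)\ge1-\eta$ for all controllers and all adversaries. Its acceptance rate, in contrast, depends on whom it actually faces.

**Definition 2.3.** A *scenario* consists of a nonempty set $\mathcal M$ of probability measures on $U$ and a nonempty compact set $W'\subseteq W$. A controller and an adversary *conform* to it if, given $\mathcal F_k$, the law of $\tilde u_k$ lies in $\mathcal M$ and the mean of $w_k$ lies in $W'$. The scenario is *centred* if $W'=\{0\}$ and every $\mu\in\mathcal M$ has mean zero.

**Problem 2.4.** Determine
$$\alpha(L,H,\eta)=\sup_{\eta\text{-safe architectures}}\ \ \inf_{\text{conforming pairs}}\ \frac1H\,\mathbb E\sum_{k<H}I_k . \tag{2.3}$$

We solve this problem for a fixed game and scenario, along any sequence of specifications with
$$L\to\infty,\qquad L/H\to0,\qquad \log H=L^{o(1)}. \tag{2.4}$$
For example, $H$ may be any power of $L$ with exponent above one.

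## 3. Design of Safe-visor Architecture

### 3.1. Acceptance Capacity

**Definition 3.1.** The *acceptance capacity* of a scenario is $\alpha^*=\min_{\xi\in\mathcal E}\bar\varphi(\xi)$, where
$$\varphi(\xi)=\inf_{\mu\in\mathcal M}\int\max\{1-\xi^\top Bu,\ h(\xi)\}\,\mu(du)-\max_{w\in W'}\xi^\top Dw .$$

One can read $\xi$ as a price for moving the state. Accepting earns $1$ and costs $\xi^\top B\tilde u$, while the best replacement earns $h(\xi)$.

The function $\varphi$ is Lipschitz, uniformly over scenarios. Since $\varphi(0)=1$ and $\varphi\ge\psi$, the minimum is attained at some $\|\xi\|\le K$, and $0<\alpha^*\le1$. In a centred scenario $\varphi\ge1$, so $\alpha^*=1$.

### 3.2. A Supervisor That Attains the Capacity

Choose a Jordan basis of the left generalized eigenspaces of $A$ on the unit circle. Scale its row vectors $\ell_{i,1},\dots,\ell_{i,d_i}$ so that
$$\ell_{i,j}A=\lambda_i(\ell_{i,j}+\ell_{i,j-1}),\qquad \ell_{i,0}=0.$$
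We take the chains of real eigenvalues real, and the others in conjugate pairs. For a small parameter $\gamma>0$, define
$$\sigma_{i,j}=\sum_{l=j}^{d_i}\binom{d_i-j}{l-j}\gamma^{2l-1}\ell_{i,l},\qquad \xi(x)=\sum_i\overline{\lambda_i\sigma_{i,1}x}\;\ell_{i,1}^\top\in\mathcal E, \tag{3.1}$$
where the long bar denotes complex conjugation.

> **Algorithm 1** (parameters $\gamma$ and $r$). At each time $k$:
>
> 1. If $\|x_k\|>r$, hand over to the optimal advisor for the rest of the run.
> 2. Otherwise compute $\xi_k=\xi(x_k)$ and choose $u_{\rm safe}\in\arg\min_{u\in U}\xi_k^\top Bu$.
> 3. Accept $\tilde u_k$ if $\xi_k^\top B(\tilde u_k-u_{\rm safe})\le1$. Otherwise apply $u_{\rm safe}$.

The algorithm does not use the scenario and does not observe $w_k$.

**Theorem 3.2.** There are $K_*\ge1$ and $\gamma_0\in(0,1)$, depending only on the game, with the following property. Let $\gamma\le\gamma_0$ and $r=K_*\gamma^{1-2n}\le L/\|C\|$, and use Algorithm 1.

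(a) For every controller, every adversary and every $\vartheta\in(0,1)$,
$$1-\mathbb P(\mathsf S)\le\min\big\{KHe^{-c/\gamma},\ H\mathbf v^{1-\vartheta}e^{Kr^2/\vartheta}\big\}.$$

(b) For every scenario, every conforming pair and every integer $T\ge1$, the acceptance rate is at least
$$\alpha^*-K\big(\rho(T)+T\gamma+T/H+He^{-c/\gamma}\big).$$
In a centred scenario it is at least $1-K(\gamma+He^{-c/\gamma})$.

Only the second bound in (a) depends on what is done after the handover. The other guarantees therefore need neither an abstraction nor dynamic programming. Our main result shows that they are asymptotically optimal.

**Theorem 3.3.** Assume (2.4).

(a) Let $\eta_L\to\eta\in[0,1)$, with $\eta_L\ge\mathbf v^{1-\vartheta}$ for some fixed $\vartheta\in(0,1)$. Then
$$\alpha(L,H,\eta_L)\longrightarrow\eta+(1-\eta)\,\alpha^* .$$

(b) Let the scenario be centred and $\eta\in(0,1)$ be fixed. If $n=1$, assume also $L^2/H\to0$. Then
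$$1-\alpha(L,H,\eta)=\Theta\big(L^{-1/(2n-1)}\big).$$

Thus the compromise between safety and acceptance almost disappears in the limit. The capacity is available at nearly the best safety exponent. A larger tolerance $\eta$ gains no more than switching the supervisor off on a fraction $\eta$ of the runs.

The capacity has closed forms when the adversary acts through the control channel.

**Proposition 3.4.** Let $U=[-1,1]$, $D=\pm B$ and $W'=W=[-\omega,\omega]$ with $0\le\omega<1$. Write $\alpha^*_{\rm unif}$ for the capacity when $\mathcal M$ contains only the uniform law, and $\alpha^*_{\rm all}$ when it contains all laws. Then
$$\alpha^*_{\rm unif}\ge\sqrt{1-\omega},\qquad \frac{1-\omega}2\le\alpha^*_{\rm all}\le\frac2\pi\arccos\frac{1+\omega}2 .$$
Both lower bounds are equalities if $A$ has an eigenvalue in $\{1,-1,\mathrm i\}$. The upper bound is an equality if the distinct unit-circle eigenvalues are $e^{\pm\mathrm i\theta_1},\dots,e^{\pm\mathrm i\theta_d}$ with $\pi,\theta_1,\dots,\theta_d$ rationally independent.

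Without an adversary, such a plant can therefore promise an arbitrary controller $1/2$ of its inputs if it contains an integrator. A nonresonant oscillatory plant can promise $2/3$, in any dimension.

### 3.3. Least-Restrictive Supervisors

Algorithm 1 rejects inputs long before they become dangerous. We now show that this can be unavoidable. Consider the triple integrator with state $x=[p;v;a]$,
$$x_{k+1}=[\,p_k+v_k;\ v_k+a_k;\ a_k+u_k+w_k\,]+R\varsigma_k,\qquad |u_k|\le1,\quad |w_k|\le\omega, \tag{3.2}$$
where $0<\omega<1$ and $R$ is invertible. The specification is $|p_k|\le L$ for all $k\le H$. The proposals are independent and uniform on $[-1,1]$. By Proposition 3.4, the capacity against an arbitrary adversary is $\sqrt{1-\omega}$.

Call a rejection *early* if $Q_{H-k}(x_k,\bar q,\tilde u_k)\le\exp(-L^{1/6})$. In that case the optimal advisor could have kept the risk negligible even after accepting.

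Let Player II start with $w=-\omega$ and keep it until $p\le-L/2$ and $v\ge0$. It then plays $w=\omega$ until $p\ge L/2$ and $v\le0$, and repeats. We call each of these periods a *swing*.

**Theorem 3.5.** Consider (3.2) with this adversary, and assume (2.4). Let $N$ be the number of inputs accepted before the first early rejection, or in total if there is none. For every $\varepsilon>0$, uniformly over all architectures,
$$\mathbb P(\mathsf S\text{ and }N\ge\varepsilon H)\to0 .$$

The mechanism is a trap. The supervisor waits until only full braking will do. The plant then touches the wall with zero velocity but a large acceleration, which throws it toward the opposite wall. Every stretch of accepted inputs increases the acceleration at the next contact. That acceleration is bounded on safe runs, so the stretches must become negligible. A swing without such a stretch follows the periodic cubic spline that is extremal in the Landau–Kolmogorov inequality [14].

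Now evaluate the supervisor of [1] on the game itself instead of a finite abstraction. It accepts $\tilde u_k$ exactly when
$$\big(1-Q_{H-k}(x_k,q_k,\tilde u_k)\big)\prod_{t<k}(1-\zeta_t)\ge1-\eta, \tag{3.3}$$
where $\zeta_t=\mathbb P(|p_{t+1}|>L\mid x_t)$.

**Corollary 3.6.** In the setting of Theorem 3.5, use rule (3.3) with a fixed $\eta\in(0,1/2]$. For every $\varepsilon>0$, the probability that the run is safe and at least $\varepsilon H$ inputs are accepted tends to zero.

All proofs are given in the Appendix.

## 4. Case Studies

Each axis of the quadrotor in [1] is a double integrator with position $p$, velocity $v$ and sampling time $\Delta t$. It has $|u|\le2.5$, $|w|\le0.6$ and $D=-B$. Hence $n=2$ and, after normalization, $\omega=0.24$.

With $\ell_1=[0,1]$ and $\ell_2=[1/\Delta t,0]$, Algorithm 1 computes $z=\gamma\,\Delta t\,v+\gamma^3p$. It accepts $\tilde u$ if $z\tilde u+2.5|z|\le1$, and otherwise applies $-2.5\operatorname{sign}z$. Theorem 3.3 and Proposition 3.4 give the following values.

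| Controller | Ground vehicle | Tolerance | Optimal acceptance rate |
|---|---|---|---|
| uniform | zero mean, as simulated in [1] | fixed $\eta$ | $1-\Theta(L^{-1/3})$ |
| uniform | arbitrary | $\eta_L\to0$ as in Theorem 3.3(a) | $\to\sqrt{0.76}\approx87.2\%$ |
| arbitrary | arbitrary | $\eta_L\to0$ as in Theorem 3.3(a) | $\to38\%$ |

These are limits for wide corridors. They do not predict the rates in the particular corridor used in [1].

If both vehicles are instead commanded through their jerk, as in (3.2), with the same $\omega$, the last two rows are unchanged. In the scenario of the second row, rule (3.3) then falls to zero acceptance on safe runs.

## 5. Conclusions

For linear games satisfying Assumption 2.1, the best acceptance rate in the regime (2.4) is determined by the undamped modes, and a simple price rule attains it. On a triple integrator, least-restrictive supervision loses this rate entirely. We have not determined which other plants admit such a trap. We have also not addressed how much of a controller's task survives at a given acceptance rate.

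## Appendix A. Proof of Theorem 3.2

We first compare risks at different states.

**Lemma A.1.** For all $x,x',q,u$, all $j\ge1$ and all $\vartheta\in(0,1)$,
$$Q_j(x,q,u)\le V_j(x',q)^{1-\vartheta}\exp\big(K(1+\|x-x'\|^2)/\vartheta\big).$$

*Proof.* Both $Q_j(x,q,u)$ and $V_j(x',q)$ are integrals of the same $[0,1]$-valued function against Gaussians of covariance $RR^\top$. The means differ by some $m$ with $\|m\|\le K(1+\|x-x'\|)$. The likelihood ratio $Z$ satisfies $(\mathbb EZ^{1/\vartheta})^\vartheta\le\exp(\|R^{-1}m\|^2/(2\vartheta))$. Apply Hölder's inequality. ∎

We now analyse Algorithm 1 without its handover, and show that the handover is unlikely to be triggered. The acceptance rule gives
$$I_k-\xi_k^\top Bu_k=\max\{1-\xi_k^\top B\tilde u_k,\ h(\xi_k)\}. \tag{A.1}$$

**Step 1: dynamics of the price.** For $\xi=\sum_i\overline{z_i}\,\ell_{i,1}^\top\in\mathcal E$, put $|\xi|^2=\sum_i|z_i|^2$. The map $\Gamma$ multiplies $z_i$ by $\lambda_i$, so it is an isometry. Let $Je=\sum_i\overline{\ell_{i,1}e}\,\ell_{i,1}^\top$. The associated inner product satisfies $\langle\xi,Je\rangle=\xi^\top e$.

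Fix a chain and drop the index $i$. By Pascal's rule,
$$\sigma_jA=\lambda\big((1-\gamma^2)\sigma_j+\gamma^2\sigma_{j-1}\big),\qquad \|\sigma_j\|\le K\gamma^3\qquad(j\ge2).$$
Hence $|\sigma_jx_{k+1}|\le(1-\gamma^2)|\sigma_jx_k|+\gamma^2(|\sigma_{j-1}x_k|+K\gamma\|e_k\|)$. Induction on $k$ and $j$ gives, for all $j$,
$$|\sigma_jx_k|\le\max_{t\le k}|\xi_t|+K\gamma\max_{t<k}\|e_t\|. \tag{A.2}$$

Each $\gamma^{2l-1}\ell_l$ is a combination of the $\sigma_j$ with coefficients independent of $\gamma$. So $\sigma_1A-\lambda\sigma_1$ is $\gamma^2$ times such a combination. Also $\sigma_1=\gamma\ell_1+O(\gamma^3)$. Therefore
$$\xi_{k+1}=\Gamma(\xi_k+\gamma Je_k+\epsilon_k),\qquad|\epsilon_k|\le K\gamma^2\Big(\max_{i,j}|\sigma_{i,j}x_k|+\gamma\|e_k\|\Big).$$

Let $\Xi\ge1$ be a constant chosen below, and assume $\gamma\Xi^2\le1$. Let $\nu$ be the first $k$ with $|\xi_k|>\Xi$ or $\|\varsigma_{k-1}\|>\gamma^{-1/2}$. For $k<\nu$, (A.2) gives $|\sigma_{i,j}x_k|\le K\Xi$. It follows that
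$$|\xi_{k+1}-\Gamma\xi_k|\le K\gamma(1+\|\varsigma_k\|), \tag{A.3}$$
$$\frac{|\xi_{k+1}|^2-|\xi_k|^2}{2\gamma}=\xi_k^\top e_k+\delta_k,\qquad|\delta_k|\le K\gamma(\Xi^2+\|\varsigma_k\|^2), \tag{A.4}$$
with $K$ independent of $\Xi$.

For $k<\nu$ we also have $|\ell_{i,l}x_k|\le K\Xi\gamma^{1-2l}$, and the stable component of $x_k$ is at most $K\gamma^{-1/2}$. So $\|x_k\|\le K_*\gamma^{1-2n}$ for a suitable $K_*$, and no handover occurs before $\nu$.

**Step 2: safety.** By (A.4), there is $K_1$ independent of $\Xi$ such that $|\delta_k|\le K_1$ whenever $k<\nu$ and $\|\varsigma_k\|\le\gamma^{-1/2}$. By (A.1),
$$\xi_k^\top e_k\le1-\psi(\xi_k)+\xi_k^\top R\varsigma_k .$$
Assumption 2.1, homogeneity of $\psi$ and (2.2) provide $T_0$ and $c_1>0$ with $\sum_{t<T_0}\psi(\Gamma^t\xi)\ge2c_1T_0|\xi|$ on $\mathcal E$. Fix $\Xi$ with $c_1\Xi\ge K_1+3$.

Outside an event of probability $KHe^{-c/\gamma}$, we have $\|\varsigma_k\|\le\gamma^{-1/2}$ for all $k<H$. Suppose this holds and $\nu\le H$, so that $|\xi_\nu|>\Xi$. Let $k_0-1$ be the last time before $\nu$ with $|\xi_k|<\Xi/2$.

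For small $\gamma$, (A.3) gives $|\xi_{k_0}|\le3\Xi/4$. It also shows that $\psi(\xi_k)$ averages at least $K_1+2$ over each block of $T_0$ steps in $[k_0,\nu)$. Summing (A.4), with a constant for the incomplete block, we obtain
$$\sum_{k=k_0}^{\nu-1}(\xi_k^\top R\varsigma_k-1)\ge\frac{7\Xi^2}{32\gamma}-K .$$

For each fixed $k_0$ and a small constant $c$, the process $\exp\big(c\sum_{k=k_0}^{j-1}(\mathbf 1_{k<\nu}\,\xi_k^\top R\varsigma_k-1)\big)$ is a supermartingale in $j$. The maximal inequality and a union bound over $k_0$ give
$$\mathbb P(\nu\le H)\le KHe^{-c/\gamma}. \tag{A.5}$$
This proves the first bound in (a).

For the second, suppose there has been no handover up to time $k$. Then $\|x_k\|\le r$ and $q_k=\bar q$. The conditional probability of leaving the ball at time $k+1$ and violating the specification is at most $Q_{H-k}(x_k,\bar q,u_k)$. Apply Lemma A.1 with $x'=0$, use $V_{H-k}(0,\bar q)\le\mathbf v$, and sum over $k$.

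**Step 3: acceptance.** For a conforming pair, (A.1) gives
$$\mathbb E[I_k\mid\mathcal F_k]\ge\varphi(\xi_k)+\mathbb E[\xi_k^\top e_k\mid\mathcal F_k].$$
Sum over $k<\nu'=\min(\nu,H)$. Since $\xi_0=0$, telescoping (A.4) yields
$$\mathbb E\sum_{k<\nu'}I_k\ge\mathbb E\sum_{k<\nu'}\varphi(\xi_k)-K\gamma H .$$
In a centred scenario $\varphi\ge1$, and (A.5) finishes the proof. In general, cut $[0,\nu')$ into blocks of length $T$. By (A.3) and (2.2),
$$\sum_{k<\nu'}\varphi(\xi_k)\ge\nu'\alpha^*-KH\rho(T)-KT-K\gamma T\sum_{k<H}(1+\|\varsigma_k\|).$$
Taking expectations and using (A.5) proves (b). ∎

## Appendix B. Proofs of Theorem 3.3 and Proposition 3.4

By detectability, a row vector $\ell$ that vanishes on the stable subspace of $A$ is a combination of the rows of $C,CA,\dots,CA^{s-1}$. Expressing $CA^tx_k$ through $y_{k+t}$ and $e_k,\dots,e_{k+t-1}$ gives
$$\mathbb E\big[\mathbf 1_{\mathsf S}\,|\ell x_k|\big]\le K\|\ell\|L\qquad(k\le H-s). \tag{B.1}$$

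**Theorem 3.3(a), achievability.** Theorem 3.2(a) with $r=L/\|C\|$ shows that $\log(1/\mathbf v)\ge cL^{1/(2n-1)}$ for large $L$.

Now take $\gamma=(\log H)^{-2}$ and $T=\lceil\log H\rceil$, so that $r=L^{o(1)}$. The acceptance rate of Algorithm 1 is at least $\alpha^*-o(1)$. Its violation probability is at most $\mathbf v^{1-\vartheta/3}\exp(L^{o(1)})\le\mathbf v^{1-\vartheta/2}$.

Toss a coin at time zero. With probability $\eta_L-\mathbf v^{1-\vartheta/2}$ accept everything, and otherwise run Algorithm 1. This architecture is $\eta_L$-safe and has the claimed rate.

**Theorem 3.3(a), converse.** Let $\xi$ minimize $\bar\varphi$, and put $\xi_k=\Gamma^k\xi$ and $H'=H-s$. Since $A^\top\xi_k=\xi_{k-1}$,
$$\sum_{k<H'}\xi_k^\top e_k=\xi_{H'-1}^\top x_{H'} .$$
Let the proposals be independent, with laws in $\mathcal M$ that attain the infimum in $\varphi(\xi_k)$ up to $1/H$. Let $w_k$ maximize $\xi_k^\top Dw$ over $W'$.

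For any architecture, (A.1) holds with "$\le$". Hence
$$\sum_{k<H'}I_k\le\sum_{k<H'}Z_k+\xi_{H'-1}^\top x_{H'},$$
where
$$Z_k=\max\{1-\xi_k^\top B\tilde u_k,\,h(\xi_k)\}-\xi_k^\top(Dw_k+R\varsigma_k).$$
The $Z_k$ are independent, with bounded variances and means within $1/H$ of $\varphi(\xi_k)$. By (2.2) and (B.1),
$$\mathbb E\Big[\mathbf 1_{\mathsf S}\sum_{k<H}I_k\Big]\le\mathbb P(\mathsf S)H\alpha^*+K\big(H\rho(H')+\sqrt H+L\big).$$
So the acceptance rate is at most $1-\mathbb P(\mathsf S)(1-\alpha^*)+o(1)$. Finally, $\mathbb P(\mathsf S)\ge1-\eta_L$.

**Theorem 3.3(b).** The upper bound on the rejection rate is Theorem 3.2 with $r=L/\|C\|$.

For the lower bound, use independent proposals with a law in $\mathcal M$, and $w_k=0$. Take a chain $\ell_1,\dots,\ell_n$ with eigenvalue $\lambda$, and put $X_k=\lambda^{-k}\ell_nx_k$. Then
$$\Delta^nX_k=\sum_{j=1}^n\Delta^{j-1}(\lambda^{-k-1}\ell_je_k).$$
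Consider a window $[k_0,k_0+T)\subseteq[0,H-s]$ with $T$ large. Let $f_k=f((k-k_0)/T)$, where $f\ne0$ is a fixed smooth function supported in $[1/4,3/4]$. Write $\nabla f_k=f_{k-1}-f_k$. Summation by parts gives
$$\sum_k(\nabla^nf_k)X_k=\sum_kg_ke_k,$$
with deterministic row vectors $g_k=\lambda^{-k-1}f_k\ell_1+O(1/T)$ supported in the window.

By (B.1), the modulus of the left side has expectation at most $KLT^{1-n}$ on $\mathsf S$. The right side differs from $Y=\sum_kg_k(B\tilde u_k+R\varsigma_k)$ by at most $K$ times the number of rejections in the window.

Given the proposals, the real or the imaginary part of $Y$ is Gaussian with variance at least $cT$. So $\mathbb P(|Y|\le\varepsilon\sqrt T)\le K\varepsilon$, which gives $\mathbb E[\mathbf 1_{\mathsf S}|Y|]\ge c(1-\eta)^2\sqrt T$. The expected number of rejections in the window is therefore at least
$$c(1-\eta)^2\sqrt T-KLT^{1-n}.$$
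Take $T=\lceil K_\eta L^{2/(2n-1)}\rceil$, with $K_\eta$ so large that the first term is at least twice the second. Since $T=o(H)$, summing over disjoint windows gives a rejection rate of at least $c_\eta T^{-1/2}$. ∎

**Proposition 3.4.** Put $t=|B^\top\xi|$. Direct computation gives $\varphi(\xi)=f(t)$ with the convex functions
$$f_{\rm all}(t)=\max\{1-t,t\}-\omega t,\qquad f_{\rm unif}(t)=\begin{cases}1-\omega t,&t\le\frac12,\\[2pt](1-\omega)t+\frac1{4t},&t\ge\frac12.\end{cases}$$
Their minima are $(1-\omega)/2$ and $\sqrt{1-\omega}$, which proves the lower bounds.

By Assumption 2.1, no unit-circle left eigenvector annihilates $B$. For an eigenvalue $\pm1$, we can thus choose $\xi$ so that $|B^\top\Gamma^k\xi|$ equals any prescribed constant. For the eigenvalue $\mathrm i$ the same holds, because $|\cos(\pi k/2+\pi/4)|$ is constant. This proves the equalities.

For any nonreal unit-circle eigenvalue, average $\bar\varphi$ over the phase of that mode. This gives
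$$\alpha^*_{\rm all}\le\min_{z\ge0}\frac2\pi\int_0^{\pi/2}f_{\rm all}(z\sin\phi)\,d\phi. \tag{B.2}$$
If there is no such eigenvalue, (B.2) holds because $\alpha^*_{\rm all}=\min f_{\rm all}$. For $z=1/(2\sin\phi_0)$, the integral equals $\phi_0+z(2\cos\phi_0-1-\omega)$, and its derivative in $z$ is $2\cos\phi_0-1-\omega$. By convexity, the right side of (B.2) is $\frac2\pi\arccos\frac{1+\omega}2$.

Under rational independence, $G$ rotates the $d$ modes independently. Then $B^\top g\xi$ is the real part of a rotation-invariant complex random variable. So $|B^\top g\xi|$ has the law of $Z\sin\phi$, with $Z\ge0$ independent of a uniform $\phi\in[0,\pi/2]$. Jensen's inequality in $Z$ reverses (B.2). ∎

## Appendix C. Proofs of Theorem 3.5 and Corollary 3.6

Put $\Lambda=L^{1/3}$ and $b=1-\omega$. The *scaled state* is $(p/\Lambda^3,\,v/\Lambda^2,\,a/\Lambda)$, and one unit of scaled time is $\Lambda$ steps.

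Call $z\in\mathbb R^3$ *slack* if there is a function $P\in C^2[0,\infty)$ with $(P,P',P'')(0)=z$, $\sup|P|<1$ and $\operatorname{Lip}(P'')<b$. The origin is slack.

**Lemma C.1.** Every slack point has a neighbourhood such that, for large $L$, every rejection made at a scaled state in that neighbourhood is early.

*Proof.* Choose $\varepsilon>0$ with $|P|\le1-2\varepsilon$ and $\operatorname{Lip}(P'')\le b-2\varepsilon$. Let $f$ be smooth, compactly supported and equal to one near zero. Given a state $x$, put
$$r_k=LP(k/\Lambda)+f(k/\Lambda)\,g(k),$$
where $g$ is the polynomial of degree at most two that makes $(r_0,\Delta r_0,\Delta^2r_0)=x$. If the scaled state is close to $z$ and $L$ is large, then $g(\Lambda t)/L$ has small coefficients. Hence $|r_k|\le(1-\varepsilon)L$ and $|\Delta^3r_k|\le b-\varepsilon$.

Let Player I use $u_k=\Delta^3r_k+u_k'$ with $|u'_k|\le\omega+\varepsilon$. The deviation $x_k-(r_k,\Delta r_k,\Delta^2r_k)$ starts at zero and obeys (3.2) with input $u'$. This game satisfies Assumption 2.1 with $n=3$. Theorem 3.2(a), applied with size $\varepsilon L$, gives
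$$V_j(x,\bar q)\le K_\varepsilon H\exp(-c_\varepsilon L^{1/5})\qquad(j\le H).$$
By Lemma A.1, $Q_j(x,\bar q,u)\le KV_j(x,\bar q)^{1/2}$ for all $u$. This is below $\exp(-L^{1/6})$ for large $L$. ∎

For $z=(p,v,a)$ with $v<0$, consider the full-braking cubic
$$P_z(t)=p+vt+at^2/2+bt^3/6 .$$
It has critical points $t_-<0<t_+$, with values $\overline p(z)>p>\underline p(z)$. These quantities extend continuously to $v=0$, and $\overline p=p$ there if $a\le0$. Along a Lipschitz curve with $\dot p=v<0$ and $\dot v=a$, differentiation gives
$$\frac d{dt}\overline p=(\dot a-b)\frac{t_-^2}2,\qquad\frac d{dt}\underline p=(\dot a-b)\frac{t_+^2}2. \tag{C.1}$$

**Lemma C.2.** If $v<0$, $\underline p(z)>-1$ and $\overline p(z)\le1$, then $z$ is slack.

*Proof.* Use $\dot a=0$ for a short time. By (C.1), both critical values then lie in $(-1,1)$. They still do when $b$ is replaced by a slightly smaller $b'$. Follow the cubic with third derivative $b'$ to its minimum, and continue by even reflections at the critical points. The resulting $C^2$ function oscillates between the two critical values. ∎

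**Proof of Theorem 3.5.** Call a run *typical* if two bounds hold on every interval of at most $\Lambda$ steps:

- The sum of the noise vectors has norm at most $\Lambda^{3/4}$.
- For every threshold, the number of proposals below it is within $\Lambda^{3/4}$ of its mean.

By Gaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality, a run is atypical with probability at most $KH\Lambda e^{-c\sqrt\Lambda}\to0$. From now on we argue deterministically about safe, typical runs. Let $H_1$ be the time of the first early rejection, or $H$ if there is none.

By symmetry it suffices to describe swings with $w=-\omega$. Call the start of such a swing *regular* if $x=0$, or if
$$p\ge L/2,\qquad|v|\le\Lambda^{3/2},\qquad c_0\le-a/\Lambda\le2 .$$
The constants $c_0$ and $T_*$ depend only on $\omega$ and are fixed below.

*Claim.* For large $L$, every swing with a regular start $k_0\le H_1-T_*\Lambda$ lasts between $b\Lambda/3$ and $T_*\Lambda$ steps. It ends at a regular start $k_1$ of the next swing. The number $N'$ of inputs accepted during it satisfies, uniformly,
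$$\omega N'^2\le a_{k_1}^2-a_{k_0}^2+o(\Lambda^2). \tag{C.2}$$

*The limit curve.* It suffices to prove the claim along a subsequence of any sequence of such swings with $L\to\infty$. By typicality and the Arzelà–Ascoli theorem, we may assume that the scaled paths converge uniformly on $[0,T_*]$. The limit is a Lipschitz curve $z=(p,v,a)$ with
$$\dot p=v,\qquad\dot v=a,\qquad|p|\le1,\qquad z(0)=(p(0),0,-A_0),\qquad p(0)\ge0,\quad 0\le A_0\le2 .$$

We may also assume that the scaled durations, capped at $T_*$, converge to some $\tau$. Then $\dot a\le b$ on $[0,\tau]$. If $\tau<T_*$, then $p(\tau)\le-1/2$ and $v(\tau)\ge0$. In particular $\tau>0$.

Near any $t<\tau$ at which $z(t)$ is slack, Lemma C.1 forces all proposals to be accepted. Their mean is zero, so $\dot a=-\omega$ there.

*The free arc.* Either $A_0\ge c_0$, or $z(0)$ is the slack point $0$. In both cases $v<0$ and $a<0$ for small $t>0$. While $v<0$, (C.1) shows that $\overline p\le p(0)\le1$ and that $\underline p$ is nonincreasing.

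By Lemma C.2, $\dot a=-\omega$ until the first time $t_1\ge0$ at which $\underline p\le-1$. This keeps $v$ negative. Since $\underline p\le p\le1-\omega t^3/6$ on this arc, $t_1\le(12/\omega)^{1/3}$. Hence $z(t_1)$ and its critical time $t_+$ are bounded in terms of $\omega$. Fix $T_*$ above the resulting bound on $t_1+t_+$.

*The braking arc.* As long as the swing lasts, $\dot a\le b$ gives
$$p(t_1+t)\le P_{z(t_1)}(t),\qquad v(t_1+t)\le P'_{z(t_1)}(t)<0\qquad(0<t<t_+).$$
So $\tau\ge t_1+t_+$, and
$$-1\le p(t_1+t_+)\le\underline p(z(t_1))\le-1 .$$
Equality forces $\dot a=b$ almost everywhere on $[t_1,t_1+t_+]$. The curve arrives at $(-1,0,A_1)$ with $A_1>0$. Its velocity then turns positive, so $\tau=t_1+t_+$.

On the braking arc, $\sum(1-u_k)=o(\Lambda)$. For any fixed $\varepsilon'>0$, only $o(\Lambda)$ proposals below $1-\varepsilon'$ can therefore be accepted. By typicality, there are only $O(\varepsilon'\Lambda)$ other proposals. Thus $N'\le(t_1+o(1))\Lambda$.

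*The energy.* The quantity $a^2-2bv$ has derivative $2a(\dot a-b)$. This equals $2(A_0+\omega t)$ on the free arc and zero on the braking arc. Hence
$$A_1^2=A_0^2+2A_0t_1+\omega t_1^2 ,$$
which proves (C.2).

*Regularity of the end.* On the braking arc, $2A_1^3/(3b^2)=\overline p-\underline p\le2$, so $A_1<2$. Moreover,
$$|v|\le\frac{A_1^2}{2b}\ \text{ on }[0,\tau],\qquad t_1\le\frac{A_1}{\sqrt\omega},\qquad t_+\le\frac{2A_1}b .$$
Since $p$ falls by at least one, these bounds give $\tau\ge b/2$ and a positive lower bound on $A_1$ that depends only on $\omega$. Let $c_0$ be half of that lower bound.

In the original variables, $p_{k_1-1}\le-L/2$ for large $L$, so $v_{k_1-1}<0$ and $0\le v_{k_1}\le K\Lambda$. The next start is therefore regular, and the claim is proved.

*Summation.* The first swing starts at the origin. By induction, the claim applies to consecutive swings that cover all but $T_*\Lambda$ steps of $[0,H_1)$. Their number is $m\le3H/(b\Lambda)$. The right sides of (C.2) telescope, so the Cauchy–Schwarz inequality gives
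$$N\le T_*\Lambda+\Lambda\sqrt{m\,(4+m\cdot o(1))/\omega}=O(\sqrt{\Lambda H})+o(H)=o(H).\qquad∎$$

**Proof of Corollary 3.6.** Rule (3.3) accepts exactly when $Q_{H-k}\le\beta_k$, where
$$\beta_0=\eta,\qquad\beta_{k+1}=\frac{\beta_k-\zeta_k}{1-\zeta_k}.$$
The sequence $\beta_k$ is nonincreasing. No rejection on a safe run is early while $\beta_k\ge\beta_*:=\exp(-L^{1/6})$, and nothing is accepted once $\beta_k<0$. By Theorem 3.5, it suffices to show that $\beta_k$ visits $[0,\beta_*)$ with vanishing probability.

Write $\zeta_k=F(|Y_k|)$, where $Y_k=p_k+v_k$ and $F(y)$ is the probability that $y$ plus the position noise leaves $[-L,L]$. The function $F$ is increasing on $[0,\infty)$. For large $L$, Mills' ratio gives
$$(\log F)'\ge c\sqrt{\log(1/F)}\qquad\text{wherever }\ \beta_*/H\le F\le1/2. \tag{C.3}$$
For $k\ge1$, condition on everything that precedes $\varsigma_{k-1}$. Then $\beta_k$ is fixed, and $Y_k$ is Gaussian with a fixed positive variance. The initial term $\zeta_0\le e^{-cL^2}$ is negligible.

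Consider only steps with $\beta_k\ge\beta_*$. Call a step *final* if $\zeta_k>\beta_k$, and *costly* if $\beta_k/H\le\zeta_k\le\beta_k$. At most one step is final. The steps of neither kind together shrink $\beta_k$ by a factor of at most $4$.

By (C.3), the event $(1-H^{-2})\beta_k\le\zeta_k\le\beta_k$ has probability at most $KH^{-2}$. So with probability $1-o(1)$, no costly step shrinks $\beta_k$ by a factor larger than $H^2$. A visit to $[0,\beta_*)$ then requires at least $cL^{1/6}/\log H$ costly steps with $\beta_k\le\exp(-\log^3H)$.

For such $\beta_k$, (C.3) shows that a costly step puts $|Y_k|$ in an interval of length at most $K/\sqrt{\log H}$, directly below the values that make the step final. Outside tails of mass $H^{-2}$, a Gaussian density changes by a bounded factor under a shift of this length. Hence, conditionally,
$$\mathbb P(\text{costly})\le K\,\mathbb P(\text{final})+H^{-2}.$$
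Summing over $k$ shows that the expected number of these costly steps is bounded. Markov's inequality completes the proof. ∎
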